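# The Algebraic Path Problem without Distributivity: Log-Norm Distances at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributivity is what allows the algebraic path problem to aggregate exponentially many paths in polynomial time. The log-norm distances of Fita Sanmartín, Damrich and Hamprecht lack this property, and their efficient computation was left open. We show that a total order can take its place. Over any totally ordered semiring, let each path be weighted by an arbitrary function of $d$ additive statistics. We evaluate the resulting path sum deterministically, and the only error is a relative perturbation of the statistics by $\varepsilon$. The algorithm takes $(1/\varepsilon)^{O(d)}$ times a polynomial in the graph size, the path length and the number of dyadic boxes that the statistics can occupy. It can therefore handle logarithmically many statistics, even when the sum is exponentially small. As a consequence, on graphs with polynomial hitting times, the log-norm distance of every symmetric norm has a polynomial-time approximation scheme at every temperature. Unless P = NP, this scheme cannot be made fully polynomial, and the condition on hitting times cannot be dropped. For the original family of $r$-norms no condition is needed, and we compute the distance in time polynomial in the number of correct digits.

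## 1. Introduction

Many distances between the nodes of a graph are built in two stages. One operation turns the edge costs of a path into a path cost, and a second one combines the costs of all paths. If the first operation distributes over the second, the two form a semiring, and the distance is an instance of the algebraic path problem (APP). Dynamic programming then computes it without listing the paths.

Fita Sanmartín et al. (2022) used this viewpoint to place the commute cost, shortest path, potential and minimax distances in a single family. Their log-norm distance symmetrizes

$$-\frac1\mu\log \mathbb E\left[\exp\left(-\mu\|c(\pi)\|_r\right)\right],$$

where $\pi$ is the path of a random walker from $s$ to its first visit of $t$, and $c(\pi)$ is the vector of its edge costs. For $r>1$ the underlying operations are not distributive. The authors regarded exact computation as infeasible and left efficient approximation as an open problem.

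This points to a broader question: *which path sums remain computable when distributivity is lost?* A demanding test is to replace $\|\cdot\|_r$ by an arbitrary symmetric norm, which still gives a metric. Up to a small error, such a norm depends on a path of length $L$ through $d=O(\log L)$ edge counts. A dynamic program that rounds these counts has superpolynomially many states. Sampling does not help either, because at low temperature $1/\mu$ the distance is determined by exponentially unlikely paths.

We give a general algorithm that overcomes both obstacles. It stores the statistics in a stochastically rounded register whose coordinates share a small pool of bits. Two opposing players decide where the bits go. The rounding outcomes are combined through quantiles instead of expectations, so that unlikely rounding failures do not contaminate the value.

*Table 1. Complexity of log-norm distances at relative error $\varepsilon$. Here $N$ is the input size and $H$ is the largest expected time to hit one of the two nodes. The algorithms are deterministic and cover all $\mu\in[0,\infty]$. The limitations hold at every fixed rational $\mu>0$, unless P = NP.*

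| Path cost | Graphs | Running time | Limitation |
|---|---|---|---|
| $r$-norm | all | $\mathrm{poly}(N,r,\log\frac1\varepsilon)$ | |
| any symmetric norm | polynomial $H$ | $(NH/\varepsilon)^{O(\frac1\varepsilon\log\frac1\varepsilon)}$ | no fully polynomial scheme |
| any symmetric norm | all | | no polynomial-time factor $5/4$ |

Our contributions are: 1) an algorithm for nonlinear path sums over all totally ordered semirings (Theorem 3.1); 2) an approximation scheme for the distribution of any symmetric norm along a random hitting path, and for the associated distances (Theorem 4.1); 3) a high-precision algorithm for the original log-norm family (Theorem 4.2); 4) hardness results that separate the rows of Table 1 (Theorem 4.3).

### 1.1. Related Work

The semiring theory of path problems is presented in (Gondran & Minoux, 2008). Lengauer & Theune (1991) studied how to embed non-distributive path problems into semirings. The case $r=1$ of the log-norm distance is the potential, or free energy, distance, which is obtained from a linear system (Kivimäki et al., 2014; Françoisse et al., 2017). For $r=\infty$, Fita Sanmartín et al. (2022, appendix I) outline an algorithm based on absorption probabilities.

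Path sums with additive constraints have mostly been studied through knapsack counting (Dyer, 2003; Gopalan et al., 2010; Štefankovič et al., 2010). There are extensions to sums of random variables (Li & Shi, 2013) and to acyclic graphs (Rizzi & Tomescu, 2013). These algorithms keep the constraints exact, approximate the count, and are polynomial for a constant number of constraints. We perturb the constraints, make no further error, and allow logarithmically many. For this type of guarantee, classical rounding (Warburton, 1987; Papadimitriou & Yannakakis, 2000) costs a factor $(L/\varepsilon)^{O(d)}$. Rounding only when path lengths double lowers this to $(\log L/\varepsilon)^{O(d)}$, which is still superpolynomial for $d=\Theta(\log L)$.

The closest work on general norms is that of Chen et al. (2025), who seek a single path of minimum symmetric norm. They obtain a factor $O(\log\log n)$ in polynomial time and a constant factor in time $n^{O(\log\log n)}$. The value of their problem is the boundary case $\mu=\infty$ of ours, and Theorem 4.1 covers it. Our subject is the sum over all paths, which Theorem 4.3 shows to be harder.

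Several of our tools are borrowed. Describing a symmetric norm by logarithmically many thresholds follows (Chakrabarty & Swamy, 2019). The register uses stochastic rounding (Croci et al., 2022), as does the counter of Morris (1978). Two competing players who assist a weak referee appear in (Feige & Kilian, 1997). Theorem 4.2 combines moment-preserving compression (Litterer & Lyons, 2012) with an expansion of the objective in exponentials, in the spirit of (Li & Deshpande, 2011). To our knowledge, the shared pool of bits and the quantile recursion are new.

## 2. Preliminaries

### 2.1. Ordered Semirings

**Definition 2.1.** A semiring $(S,\oplus,\otimes,\bar0,\bar1)$ is **totally ordered** if it carries a total order $\preceq$ with least element $\bar0$ such that $a\preceq b$ implies $a\oplus c\preceq b\oplus c$ and $c\otimes a\preceq c\otimes b$.

Our main example is $(\mathbb R_{\ge0},+,\times)$, which is isomorphic to the log-semiring. Further examples are the min-plus, min-norm and minimax semirings with the reversed order of the reals, and the Eisner semiring with the lexicographic order.

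### 2.2. Graph Notation

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Loops and parallel edges are allowed, and paths may repeat nodes. Fix nodes $s\ne t$. A path from $s$ to $t$ is *hitting* if it visits $t$ only at its end. We write $\mathcal P^h_{st}[\le L]$ for the set of hitting paths with at most $L$ edges, where $L\ge1$.

Throughout, $0<\varepsilon\le1/2$ and $\mathbb N=\{0,1,\dots\}$. For positive vectors, $y\approx_\varepsilon x$ means that $x_i/(1+\varepsilon)\le y_i\le(1+\varepsilon)x_i$ for every $i$.

### 2.3. Algebraic Path Problem with Loads

Give each edge a weight $w(e)\in S$ and a *load* $a(e)\in\mathbb Q_{\ge0}^d$. For a path $\pi$, put

$$w(\pi)=\bigotimes_{e\in\pi}w(e),\qquad a(\pi)=\sum_{e\in\pi}a(e),\qquad x(\pi)=\mathbf 1+a(\pi).$$

For a function $\varphi:[1,\infty)^d\to S$, define

$$\mathrm{APP}_L(\varphi)=\bigoplus_{\pi\in\mathcal P^h_{st}[\le L]}w(\pi)\otimes\varphi(x(\pi)).\tag{1}$$

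The choice $\varphi\equiv\bar1$ gives the usual APP on these paths. In general $\varphi$ does not factor along a path, and this is how distributivity is lost.

The *scale* of $y\ge1$ is $\kappa(y)=\lfloor\log_2y\rfloor$. We apply it to vectors coordinatewise. A *scale list* is a finite set $\mathcal B\subset\mathbb N^d$ that contains $\kappa(x(\pi))$ for every path $\pi$ that starts at $s$ and has at most $L$ edges, including the empty path.

### 2.4. Log-Norm Distances

A *symmetric norm* $f$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes. We normalize it by $f(1,0,0,\dots)=1$. Let $\mathrm{Top}_k(y)$ be the sum of the $k$ largest absolute values of entries of $y$. We use the classical dominance principle (Hardy et al., 1934; see Chen et al., 2025, Lemma 3.2):

$$\mathrm{Top}_k(y)\le\mathrm{Top}_k(z)\ \text{ for all }k\quad\Longrightarrow\quad f(y)\le f(z).\tag{2}$$

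Algorithms access $f$ only through tests $f(y)\le\tau$ with rational $y$ and $\tau$.

When discussing distances, we assume that $G$ is strongly connected, with rational transition probabilities $p_e>0$ and rational costs $c_e>0$. Let $\pi$ be the random hitting path from $s$ to $t$, and let $F_{st}=f(c(\pi))$, with $F_{ss}=0$. The *free energy* of a random variable $F\ge0$ is

$$\mathcal F_\mu(F)=-\frac1\mu\log\mathbb E\,e^{-\mu F},\qquad \mathcal F_0(F)=\mathbb EF,\qquad \mathcal F_\infty(F)=\operatorname{ess\,inf}F.$$

The log-norm distance of $f$ is

$$\mathrm{LN}_{f,\mu}(s,t)=\mathcal F_\mu(F_{st})+\mathcal F_\mu(F_{ts}).\tag{3}$$

For $f=\|\cdot\|_r$ this is the family of Fita Sanmartín et al. (2022), who proved that its members are metrics. The same holds in general (see appendix A).

**Lemma 2.2.** *For every symmetric norm $f$ and every $\mu\in[0,\infty]$, $\mathrm{LN}_{f,\mu}$ is a metric.*

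We write $N$ for the bit size of the input, including parameters such as $\mu$. We write $H$ for the largest expected number of steps needed to hit $s$, or to hit $t$, from any node. It can be computed from two linear systems. If $G$ is undirected and $p_e$ is proportional to symmetric affinities in $[1,U]$, then $H\le2mnU$ (Chandra et al., 1996).

## 3. Path Sums without Distributivity

In this section we present the main result and its algorithm. The complete proof is in appendix B.

**Theorem 3.1.** *Let $S$ be a totally ordered semiring, let $\varphi:[1,\infty)^d\to S$ be any function, and let a scale list of size $M$ be given. A deterministic algorithm computes $Z\in S$ with the following property. Suppose that $\varphi^-$ and $\varphi^+$ satisfy*

$$\varphi^-(x(\pi))\preceq\varphi(y)\preceq\varphi^+(x(\pi))$$

*for all $\pi\in\mathcal P^h_{st}[\le L]$ and all $y\in[1,\infty)^d$ with $y\approx_\varepsilon x(\pi)$. Then*

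$$\mathrm{APP}_L(\varphi^-)\preceq Z\preceq\mathrm{APP}_L(\varphi^+).$$

*The algorithm uses $(1/\varepsilon)^{O(d)}\,\mathrm{poly}(M,L,n,m)$ semiring operations, comparisons, evaluations of $\varphi$ and rational arithmetic operations.*

No continuity or monotonicity of $\varphi$ is required. There is also no additive error, so the result stays informative however small the sum is. For budget constraints, the scale list disappears from the statement (see appendix C).

**Corollary 3.2.** *Over any totally ordered semiring, $(1/\varepsilon)^{O(d)}\,\mathrm{poly}(L,n,m)$ operations suffice to compute $Z$ with*

$$\bigoplus_{\pi:\ a(\pi)\le\mathbf 1}w(\pi)\ \preceq\ Z\ \preceq\bigoplus_{\pi:\ a(\pi)\le(1+\varepsilon)\mathbf 1}w(\pi),$$

*where $\pi$ ranges over $\mathcal P^h_{st}[\le L]$.*

For example, take a knapsack problem with $L$ items and $O(\log L)$ constraints, and fix $\varepsilon$. In deterministic polynomial time we obtain a number between its solution count and the solution count for capacities enlarged by $1+\varepsilon$.

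### 3.1. Rounding with a Shared Pool of Bits

For $y\ge1$ and $b\in\mathbb N$, let $\mathrm{rd}_b(y)$ round $y$ to one of the two neighboring multiples of $2^{\kappa(y)-b}$, with probabilities chosen so that the mean is $y$. Multiples are left unchanged. Vectors are rounded independently in each coordinate, with $b_i$ bits in coordinate $i$.

Let $\delta$ be the largest power of two with $\delta\le\varepsilon/16$, and set

$$K=d+\lceil\log_2M\rceil+2,\qquad B=2K+d\left(2\log_2\tfrac1\delta+4\right).\tag{4}$$

The set of *allocations* is $\mathcal R=\{b\in\mathbb N^d:\sum_ib_i\le B\}$. The set $\mathcal X$ of *register values* consists of the vectors $X\in[1,\infty)^d$ such that

- $\|\kappa(X)-k\|_\infty\le1$ for some $k\in\mathcal B$, and
- for some $b\in\mathbb N^d$ with $\sum_ib_i\le2B$, each $X_i$ is a multiple of $2^{\kappa(X_i)-b_i}$.

Since $B=O(d\log\frac1\varepsilon+\log M)$, the bounds

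$$|\mathcal R|\le2^{B+d},\qquad|\mathcal X|\le3^dM\,2^{4B+d}\tag{5}$$

are both $(1/\varepsilon)^{O(d)}M^{O(1)}$.

The register will follow the vector $x(\pi)$ as the path grows. Someone who knows the true vector can keep all coordinates accurate by giving extra bits to those that have drifted. We will show that $B$ bits suffice for this with probability at least $3/4$, even if the path is chosen in response to the rounding outcomes.

### 3.2. A Quantile Recursion

The algorithm cannot store the true vector, so it does not know the right allocation. It lets a maximizing player and a minimizing player each choose an allocation, and it rounds with the sum of the two. Either player can enforce accuracy, and neither can take bits away from the other.

For a finitely supported random element $\xi$ of $S$ and $0<u\le1$, let $Q_u(\xi)$ be the least $z$ in its support with $\Pr[\xi\preceq z]\ge u$. Put $J=4L$. We fill a table $T_\ell(v,X,j)\in S$ for $0\le\ell\le L$, $v\in V$, $X\in\mathcal X$ and $1\le j\le J$. Entries with $X\notin\mathcal X$ are read as $\bar0$.

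Set $T_\ell(t,X,j)=\varphi(X)$, and set $T_0(v,X,j)=\bar0$ for $v\neq t$. For $v\ne t$ and $\ell\ge1$, set

$$T_\ell(v,X,j)=\bigoplus_{e=(v,v')}w(e)\otimes\max_{b\in\mathcal R}\ \min_{b'\in\mathcal R}\ Q_{j/J}(\xi_{e,b,b'}),\tag{6}$$

where

$$\xi_{e,b,b'}=T_{\ell-1}\big(v',\ \mathrm{rd}_{b+b'}(X+a(e)),\ j'\big)$$

and $j'$ is independent and uniform on $\{1,\dots,J\}$. The output is

$$Z=T_L(s,\mathbf 1,2L).$$

Each $\xi_{e,b,b'}$ has at most $2^dJ$ outcomes with explicit rational probabilities. Its quantiles are found by sorting, so nothing is sampled. Together with (5), this gives the operation count in Theorem 3.1.

*Sketch proof of Theorem 3.1.* A potential $\Psi$ bounds the risk that a player who tracks the true vector runs out of bits. If the maximizer tracks it, then all entries with $j>J\Psi$ are at least the desired lower bound. If the minimizer tracks it, then all entries with $j\le J(1-\Psi)-\ell$ are at most the desired upper bound. Equation (6) combines the outgoing edges at the same index $j$, so no union bound over edges or paths is needed. Initially $\Psi\le1/4$, and the index $2L$ lies in both ranges. $\square$

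*Remark 3.3.* The induction in the proof uses only that the operation at each node is monotone in the values of its outgoing edges. Different nodes may therefore maximize, minimize or average. The same guarantee follows for finite-horizon Markov decision processes and turn-based stochastic games whose terminal payoff is a function of $d$ accumulated costs.

## 4. When Can a Log-Norm Distance Be Computed?

### 4.1. Arbitrary Symmetric Norms

We apply Theorem 3.1 with the transition probabilities as weights. The loads count the edges whose cost reaches each of $O(\frac1\varepsilon\log\frac L\varepsilon)$ geometric thresholds. These counts increase as the threshold decreases, so they have a scale list of size at most $2^d(L+1)$.

**Theorem 4.1.** *Let $f$ be any symmetric norm. In deterministic time $(NH/\varepsilon)^{O(\frac1\varepsilon\log\frac1\varepsilon)}$ one can compute*

1. *for a given rational $\tau>0$, a number $Z$ with*
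$$(1-\varepsilon)\Pr[F_{st}\le\tau]\le Z\le\Pr[F_{st}\le(1+\varepsilon)\tau];$$
2. *for a given rational $\mu\ge0$ or $\mu=\infty$, the distance $\mathrm{LN}_{f,\mu}(s,t)$ up to a factor $1+\varepsilon$.*

*For $\mu=\infty$, the factor $H$ can be omitted from the running time.*

The first statement includes exponentially small probabilities, which are the ones that matter at low temperature. The proof is in appendix D.

### 4.2. The Original Family

For $r$-norms, a single additive statistic suffices, and the function applied to it is a mixture of exponentials. This permits much higher precision and removes the dependence on $H$ (see appendix E).

**Theorem 4.2.** *Let $f=\|\cdot\|_r$ with rational $r\ge1$, and let $\mu\ge0$ be rational or $\infty$. On every strongly connected graph, $\mathrm{LN}_{f,\mu}(s,t)$ can be computed up to a factor $1+\varepsilon$ in deterministic time $\mathrm{poly}(N,r,\log\frac1\varepsilon)$.*

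This settles the computational problem posed by Fita Sanmartín et al. (2022).

### 4.3. Limits of Approximation

Neither improvement extends to general norms. In the next theorem the norm is part of the input. It is given explicitly as a maximum of multiples of $\mathrm{Top}_k$ norms, with all numbers in binary.

**Theorem 4.3.** *Fix a rational $\mu>0$ and assume $\mathrm P\ne\mathrm{NP}$.*

1. *No algorithm computes $\mathrm{LN}_{f,\mu}(s,t)$ up to a factor $1+\varepsilon$ in time $\mathrm{poly}(N,H,1/\varepsilon)$.*
2. *No algorithm computes it up to a factor $5/4$ in time $\mathrm{poly}(N)$.*

The proof is in appendix F. The second statement has no counterpart at $\mu=\infty$, where Theorem 4.1 applies to every graph. An optimal path never needs to repeat a node. A random walker, in contrast, can be trapped for exponentially long, and a symmetric norm can then distinguish polynomially many scales of its cost vector.

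## 5. Conclusion

Over a totally ordered semiring, a nonlinear function of additive path statistics can be carried through the APP at a cost that is singly exponential in their number, provided their scale list is of that size. The only loss is a small relative perturbation of the statistics. This gives approximation schemes for the log-norm distances of all symmetric norms, under a hitting-time condition that cannot be removed unless P = NP. The original log-norm distances can be computed to high precision on every graph.

These are worst-case complexity results. The exponents of the general algorithm are large, and we do not claim that it is practical. We have not determined the best dependence on $\varepsilon$ in Theorem 4.1, nor whether Theorem 3.1 extends from paths to tree-shaped recursions.

## A. Free Energy and the Metric Property

Let $F,F'$ be non-negative integrable random variables and $\mu\in[0,\infty]$. We use three properties of the free energy.

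- **(F1)** If $F'$ stochastically dominates $F$, then $\mathcal F_\mu(F)\le\mathcal F_\mu(F')$.
- **(F2)** If $F$ and $F'$ are independent, then $\mathcal F_\mu(F+F')=\mathcal F_\mu(F)+\mathcal F_\mu(F')$.
- **(F3)** If $\lambda\ge1$, then $\mathcal F_\mu(\lambda F)\le\lambda\mathcal F_\mu(F)$.

The first two follow from the definition. The third is an equality for $\mu\in\{0,\infty\}$. Otherwise it is Jensen's inequality $\mathbb E[(e^{-\mu F})^\lambda]\ge(\mathbb Ee^{-\mu F})^\lambda$.

*Proof of Lemma 2.2.* Symmetry and $\mathrm{LN}_{f,\mu}(s,s)=0$ are immediate. For $s\neq t$ we have $c_{\min}\le F_{st}\le|\pi|c_{\max}$, where $|\pi|$ is the number of edges of the hitting path. Hence the distance is positive and finite.

For a third node $q$, run the walk from $s$ until it hits $q$, and then from $q$ until it hits $t$. The two pieces $\pi_1,\pi_2$ are independent by the strong Markov property. The hitting path from $s$ to $t$ is a prefix of their concatenation, so its norm is at most $f(c(\pi_1))+f(c(\pi_2))$. By (F1) and (F2),

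$$\mathcal F_\mu(F_{st})\le\mathcal F_\mu(F_{sq})+\mathcal F_\mu(F_{qt}).$$

Adding the same inequality with $s$ and $t$ exchanged completes the proof. $\square$

## B. Proof of Theorem 3.1

### B.1. Tracking the True Loads

We first describe the strategy that either player may follow. It is used only in the analysis.

A *ledger* $\Lambda$ records four numbers for each coordinate: the true value $x$, the register value $X$, a level $q\in\mathbb N$ and a drift $D\in\mathbb R$. We omit the coordinate index when possible. With $k=\kappa(x)$, define the *tolerance* and the *mesh*

$$\Delta=\delta\,2^{k-q},\qquad h=\Delta^2/2^{k+3}=\delta^2\,2^{k-2q-3}.\tag{7}$$

Both are powers of two, and $h\le\Delta\le2^k$. They always refer to the current values of $k$ and $q$.

The initial ledger $\Lambda_0$ has $x=X=1$ and $q=D=0$ in every coordinate. A *step* with increment $a\in\mathbb Q^d_{\ge0}$ has three stages.

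1. **Add.** Add $a$ to both $x$ and $X$. In each coordinate where $\kappa(x)$ changes, reset $q=D=0$. The *request* of the step is the vector $b^*$ with $b^*_i=2q_i+2\log_2(1/\delta)+4$.
2. **Round.** For an arbitrary integer vector $\hat b\ge b^*$, replace $X$ by $\mathrm{rd}_{\hat b}(X)$. Add each rounding error to the corresponding drift.
3. **Promote.** In each coordinate with $|D|\ge\Delta$, increase $q$ by one and reset $D=0$.

A ledger is *reachable* if some sequence of steps and rounding outcomes leads to it from $\Lambda_0$. Rounding never takes $X$ below $1$.

**Lemma B.1.** *Along any sequence of steps from $\Lambda_0$, every coordinate satisfies $|X-x|\le8\delta x$ at all times. The spacing used in stage 2 divides $h$. In particular, $X\approx_\varepsilon x$ and $\|\kappa(X)-\kappa(x)\|_\infty\le1$.*

*Proof.* We use induction on the steps. Stage 1 leaves $X-x$ unchanged and does not decrease $x$. Since $8\delta\le\varepsilon/2\le1/4$, we then have $\kappa(X)\le k+1$. The spacing in stage 2 is therefore a power of two of size at most

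$$2^{k+1-b_i^*}=\delta^22^{k-2q-3}=h,$$

so it divides $h$. Before rounding we have $|D|<\Delta$. Afterwards $|D|<\Delta+h\le2\Delta$.

The pair $(k,q)$ increases lexicographically whenever it changes, and $D$ is reset exactly at these times. Thus $X-x$ is the sum, over the pairs $(k',q')$ visited so far, of the last drift recorded for that pair. Consequently,

$$|X-x|\le\sum_{k'=0}^k\sum_{q'\ge0}2\delta\,2^{k'-q'}\le8\delta\,2^k\le8\delta x.$$

Stage 3 changes neither $X$ nor $x$. The last assertions follow from $8\delta\le\varepsilon/2$. $\square$

### B.2. A Potential for the Number of Bits

Accuracy is thus guaranteed, and it remains to control the size of the requests. Define

$$\sigma_h(X)=\big(X-h\lfloor X/h\rfloor\big)\big(h\lceil X/h\rceil-X\big).$$

This function takes values in $[0,h^2/4]$ and is $h$-Lipschitz. On each closed interval between consecutive multiples of $h$, it is a quadratic with leading coefficient $-1$. For each coordinate put

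$$R=\frac{D^2+\sigma_h(X)+h\,(2^{k+1}-x)}{\Delta^2}\ \ge0.$$

By (7), $h^2/4+h2^k\le2h2^k=\Delta^2/4$. Hence

$$D=0\ \Longrightarrow\ R\le\tfrac14,\qquad\qquad|D|\ge\Delta\ \Longrightarrow\ R\ge1.\tag{8}$$

For a coordinate $i$ and $k'\in\mathbb N$, let

$$\psi_{i,k'}=\begin{cases}0&\text{if }k'<\kappa(x_i),\\ 2^{q_i}(1+4R_i)&\text{if }k'=\kappa(x_i),\\ 2&\text{if }k'>\kappa(x_i).\end{cases}$$

The potential of the ledger is

$$\Psi(\Lambda)=2^{-K}\sum_{(k_1,\dots,k_d)\in\mathcal B}\ \prod_{i=1}^d\psi_{i,k_i}.$$

**Lemma B.2.** *Let $\Lambda$ be reachable, and let $a\ge0$ be any increment.*

1. *$\Psi(\Lambda_0)\le1/4$.*
2. *If $\kappa(x)\in\mathcal B$ and $\Psi(\Lambda)<1$, then the request $b^*$ belongs to $\mathcal R$.*
3. *For every $\hat b\ge b^*$, the ledger $\Lambda'$ after the step satisfies $\mathbb E\Psi(\Lambda')\le\Psi(\Lambda)$.*

*Proof.* 1. By (8), every factor is initially at most $2$. Thus $\Psi(\Lambda_0)\le2^{-K}M2^d\le1/4$.

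2. The term of $\Psi$ indexed by $\kappa(x)$ is at least $2^{-K+\sum_iq_i}$, so $\sum_iq_i<K$. Stage 1 does not increase any level. By (4), $\sum_ib^*_i\le B$.

3. All factors are non-negative. We treat the stages in turn.

*Add.* If the scale of coordinate $i$ is unchanged, then $\sigma_h(X)$ grows by at most $ha_i$, while $h(2^{k+1}-x)$ drops by $ha_i$. So $R_i$ does not increase. If the scale changes, the factors for scales below the new one become $0$. The factor for the new scale was $2$ and is now at most $2$, by (8). In neither case does a factor increase.

*Round.* The spacing divides $h$, so $X$ and its possible rounded values lie in one closed interval between consecutive multiples of $h$. For a rounding error $\eta$, the expression

$$(D+\eta)^2+\sigma_h(X+\eta)$$

is therefore affine in $\eta$, since the quadratic terms cancel. As $\mathbb E\eta=0$, each factor keeps its value in expectation. Coordinates are rounded independently, so each product in $\Psi$ does as well.

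*Promote.* By (8), the current factor of a promoted coordinate is at least $5\cdot2^q$ before promotion and at most $2\cdot2^{q+1}$ afterwards. No other factor changes. $\square$

### B.3. The Table Lies between the Exact Values

Define $A^\pm_\ell(t,x)=\varphi^\pm(x)$. For $v\ne t$, define $A^\pm_0(v,x)=\bar0$ and

$$A^\pm_\ell(v,x)=\bigoplus_{e=(v,v')}w(e)\otimes A^\pm_{\ell-1}(v',x+a(e)).\tag{9}$$

Expanding this recursion in the semiring $S$ gives $A_L^\pm(s,\mathbf 1)=\mathrm{APP}_L(\varphi^\pm)$.

**Lemma B.3.** *Consider a path from $s$ to $v$ with $L-\ell$ edges that does not visit $t$ before its end. Let $\Lambda$ be a ledger reached by steps whose increments are the loads of these edges. Suppose that its register value $X$ lies in $\mathcal X$, and let $x$ be its true vector. Then, for $1\le j\le J$,*

$$j>J\Psi(\Lambda)\quad\Longrightarrow\quad A^-_\ell(v,x)\preceq T_\ell(v,X,j),\tag{10}$$

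$$j\le J(1-\Psi(\Lambda))-\ell\quad\Longrightarrow\quad T_\ell(v,X,j)\preceq A^+_\ell(v,x).\tag{11}$$

*Proof.* If $v=t$, both conclusions follow from $X\approx_\varepsilon x$ and the hypothesis on $\varphi^\pm$. If $v\ne t$ and $\ell=0$, all three values are $\bar0$. We continue by induction on $\ell$, with $v\ne t$. We may assume $\Psi(\Lambda)<1$, since otherwise no $j$ satisfies either premise.

Fix an edge $e=(v,v')$. Let $b^*$ be the request for the increment $a(e)$, and put

$$\alpha^\pm=A^\pm_{\ell-1}(v',x+a(e)).$$

We have $\kappa(x)\in\mathcal B$, so Lemma B.2 gives $b^*\in\mathcal R$.

Suppose that one of $b,b'\in\mathcal R$ equals $b^*$. Then $b+b'\ge b^*$, so rounding with $b+b'$ is a valid step. Let $\Lambda'$ be the resulting random ledger and $X'$ its register value. The vector $X'$ uses at most $2B$ bits. By Lemma B.1, its scale is within distance one of $\kappa(x+a(e))\in\mathcal B$. Hence $X'\in\mathcal X$, and the induction hypothesis applies to every outcome $\Lambda'$. Note that $\alpha^\pm$ does not depend on the outcome.

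*Lower bound.* Take $b=b^*$ and any $b'\in\mathcal R$. Given $\Lambda'$, at most $J\Psi(\Lambda')$ indices $j'$ satisfy $T_{\ell-1}(v',X',j')\prec\alpha^-$. Under the premise of (10),

$$\Pr[\xi_{e,b^*,b'}\prec\alpha^-]\le\mathbb E\Psi(\Lambda')\le\Psi(\Lambda)<j/J.$$

Therefore $Q_{j/J}(\xi_{e,b^*,b'})\succeq\alpha^-$ for every $b'$. The max-min in (6) is thus at least $\alpha^-$.

*Upper bound.* Take any $b\in\mathcal R$ and $b'=b^*$. Given $\Lambda'$, every index $j'\le J(1-\Psi(\Lambda'))-(\ell-1)$ satisfies $T_{\ell-1}(v',X',j')\preceq\alpha^+$. There are at least $J(1-\Psi(\Lambda'))-\ell$ such indices. Under the premise of (11),

$$\Pr[\xi_{e,b,b^*}\preceq\alpha^+]\ge1-\mathbb E\Psi(\Lambda')-\frac\ell J\ge1-\Psi(\Lambda)-\frac\ell J\ge\frac jJ.$$

Therefore $Q_{j/J}(\xi_{e,b,b^*})\preceq\alpha^+$ for every $b$. The max-min in (6) is thus at most $\alpha^+$.

Each bound holds for all outgoing edges under the same condition on $j$. Comparing (6) with (9), and using the monotonicity of $\oplus$ and $\otimes$, proves the lemma. $\square$

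Finally, apply Lemma B.3 to the empty path and $\Lambda_0$. Here $\mathbf 1\in\mathcal X$, because $\kappa(\mathbf 1)\in\mathcal B$. With $J=4L$ and $\Psi(\Lambda_0)\le1/4$, we have

$$J\Psi(\Lambda_0)\le L<2L\le J(1-\Psi(\Lambda_0))-L.$$

So both (10) and (11) apply to $j=2L$. This proves Theorem 3.1. $\square$

## C. Proof of Corollary 3.2

Attach to each node an integer counter in $\{0,\dots,Ld\}$, initially zero. Traversing $e$ increases it by $\lfloor L\|a(e)\|_1\rfloor$, and transitions that would exceed $Ld$ are removed. Delete the edges leaving the copies of $t$, and merge these copies. The hitting paths of the new graph correspond to a subset of the original hitting paths. This subset contains every path with $a(\pi)\le\mathbf 1$.

Every path from the new source with at most $L$ edges has $\|a(\pi)\|_1\le d+1$. Since $\kappa(1+u)\le u$ for $u\ge0$, the set $\{k\in\mathbb N^d:\sum_ik_i\le d+1\}$ is a scale list. Its size is $\binom{2d+1}d\le4^d$.

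Apply Theorem 3.1 with accuracy $\eta=\varepsilon/6$. Let $\varphi^-$, $\varphi$ and $\varphi^+$ be the $\{\bar0,\bar1\}$-valued indicators that all coordinates are at most $2$, $2(1+\eta)$ and $2(1+\eta)^2$, respectively. The claim follows from $2(1+\eta)^2-1\le1+\varepsilon$. $\square$

## D. Proof of Theorem 4.1

Write $F=F_{st}$, and let $|\pi|$ be the length of the random hitting path. The term $F_{ts}$ is treated in the same way. It suffices to obtain errors $1+O(\varepsilon)$ and then divide $\varepsilon$ by a constant.

### D.1. Paths of Bounded Length

**Lemma D.1.** *In time $(L/\varepsilon)^{O(\frac1\varepsilon\log\frac1\varepsilon)}N^{O(1)}$ one can compute a rational $Z_\tau$ with*

$$\Pr[F\le\tau,\ |\pi|\le L]\le Z_\tau\le\Pr[F\le(1+\varepsilon)\tau,\ |\pi|\le L].$$

*Proof.* Partition the paths according to their largest edge cost $\gamma$. There are at most $m$ classes, and we add their estimates. To isolate one class, delete the edges of cost above $\gamma$ and the edges leaving $t$. Attach to each node a bit that records whether an edge of cost $\gamma$ has been used. The target is the copy of $t$ with this bit set. We work in $(\mathbb R_{\ge0},+,\times)$ with $w(e)=p_e$.

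*Loads.* Let $\theta_i=\gamma(1+\varepsilon)^{-i}$ for $1\le i\le d$, where $d$ is least with $\theta_d\le\varepsilon\gamma/L$, and let $\theta_{d+1}=0$. Then $d=O(\frac1\varepsilon\log\frac L\varepsilon)$. Put $a_i(e)=1$ if $c_e\ge\theta_i$, and $a_i(e)=0$ otherwise.

Every path with at most $L$ edges has $1\le x_1\le\dots\le x_d\le L+1$. Hence the non-decreasing vectors with entries in $\{0,\dots,\kappa(L+1)\}$ form a scale list. Its size is $\binom{d+\kappa(L+1)}{d}\le2^d(L+1)$.

*Recovering the norm.* Let $\mathbf 1_k$ be the sequence of $k$ ones followed by zeros. For $u\in\mathbb N^d$, define

$$g(u)=f\Big(\sum_{i=1}^d(\theta_i-\theta_{i+1})\mathbf 1_{u_i}\Big).$$

The $\mathrm{Top}_k$ norm of the argument is $\sum_i(\theta_i-\theta_{i+1})\min(k,u_i)$. By (2), for $\lambda\ge1$,

$$u'\le\lambda u\quad\Longrightarrow\quad g(u')\le\lambda g(u).\tag{12}$$

Let $\pi$ be a path of the class with at most $L$ edges, and let $u=a(\pi)$. The argument of $f$ in $g(u)$ is then the sorted vector $c(\pi)$, with each entry rounded down to $\{\theta_1,\dots,\theta_d,0\}$. The entries rounded to zero sum to at most $\varepsilon\gamma$, and the others shrink by a factor of at most $1+\varepsilon$. Also $\gamma=(1+\varepsilon)\theta_1\le(1+\varepsilon)g(u)$. Therefore

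$$g(u)\le f(c(\pi))\le(1+\varepsilon)g(u)+\varepsilon\gamma\le(1+\varepsilon)^2g(u).\tag{13}$$

*Reading the register.* Put $\eta=\varepsilon/8$. For $y\in[1,\infty)^d$, let $\hat u_i(y)$ be the integer nearest to $y_i-1$, with ties rounded up. Suppose that $y\approx_\eta\mathbf 1+u$. If $\eta(1+u_i)<1/2$, then $\hat u_i=u_i$. Otherwise $u_i\ge1$ and

$$|\hat u_i-u_i|\le\eta(1+u_i)+\tfrac12\le2\eta(1+u_i)\le\varepsilon u_i/2.$$

By (12), $g(\hat u(y))$ and $g(u)$ agree up to a factor $1+\varepsilon$.

Apply Theorem 3.1 with accuracy $\eta$, and let $\varphi(y)$ be the indicator of $g(\hat u(y))\le(1+\varepsilon)\tau$. We may take $\varphi^-(\mathbf 1+u)$ and $\varphi^+(\mathbf 1+u)$ to be the indicators of $g(u)\le\tau$ and $g(u)\le(1+\varepsilon)^2\tau$. By (13), this proves the claim with $(1+\varepsilon)^4$ in place of $1+\varepsilon$. Rescaling $\varepsilon$ gives the stated form.

*Bit complexity.* Let $P$ be the product of the denominators of the $p_e$. Quantiles, minima and maxima only select existing entries. Thus every entry of $T_\ell$ is an integer multiple of $P^{-\ell}$ in $[0,1]$. Register values and rounding probabilities also have polynomially many bits. $\square$

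### D.2. Truncating the Walk

Let $\rho=(\min_ep_e)^n$. Erasing a cycle does not increase the norm. Hence the least value $F_0$ of $F$ is attained on a simple path, which has probability at least $\rho$, and $c_{\min}\le F_0\le nc_{\max}$.

Markov's inequality and the Markov property give $\Pr[|\pi|>j\lceil2H\rceil]\le2^{-j}$. Set $L=j\lceil2H\rceil$, where $j\ge n$ is least with

$$(L+H)2^{-j}\le\varepsilon\rho\,c_{\min}/c_{\max}.$$

Then $L=\mathrm{poly}(N,H,1/\varepsilon)$. The expected remaining length after $L$ steps is at most $H$, so

$$\Pr[|\pi|>L]\le\varepsilon\rho,\qquad c_{\max}\,\mathbb E\big[|\pi|\,;\,|\pi|>L\big]\le\varepsilon\rho\,c_{\min}.\tag{14}$$

The probability $\Pr[F\le\tau]$ is either zero or at least $\rho$. Lemma D.1 and (14) therefore prove the first statement of the theorem.

For the second, let $F'=F$ if $|\pi|\le L$, and $F'=nc_{\max}$ otherwise. If $|\pi|>L$, both variables lie in $[0,|\pi|c_{\max}]$. So (14) gives $\mathbb E|F-F'|\le\varepsilon\rho c_{\min}$. Both variables are at least $F_0$ and equal $F_0$ with probability at least $\rho$. For $0<\mu<\infty$ it follows that

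$$\big|\mathbb Ee^{-\mu F}-\mathbb Ee^{-\mu F'}\big|\le\mu e^{-\mu F_0}\,\mathbb E|F-F'|,$$

and that both expectations on the left are at least $\rho e^{-\mu F_0}$. Taking logarithms,

$$|\mathcal F_\mu(F)-\mathcal F_\mu(F')|\le\frac{\mathbb E|F-F'|}{\rho}\le\varepsilon c_{\min}\le\varepsilon\,\mathcal F_\mu(F).\tag{15}$$

For $\mu=0$ and $\mu=\infty$, (15) follows directly from the definitions.

### D.3. From the Distribution to the Distance

Let $C(\tau)=\Pr[F'\le\tau]$. The probability $\Pr[|\pi|>L]$ is computed exactly by matrix multiplication. Adding it to $Z_\tau$ when $\tau\ge nc_{\max}$ gives a number between $C(\tau)$ and $C((1+\varepsilon)\tau)$.

Compute these numbers on the grid $\tau_i=c_{\min}(1+\varepsilon)^i$, from $i=0$ until $\tau_i\ge Lc_{\max}$. Replace them by their running maxima. This preserves both bounds, because $C$ is non-decreasing. The last number is $1$, so they define the distribution function of a random variable $\tilde F$ on the grid. For all $\tau$,

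$$C(\tau/(1+\varepsilon))\le\Pr[\tilde F\le\tau]\le C((1+\varepsilon)\tau).$$

Thus each of $\tilde F$ and $F'$ is stochastically dominated by $1+\varepsilon$ times the other. By (F1), (F3) and (15), $\mathcal F_\mu(\tilde F)$ approximates $\mathcal F_\mu(F)$ up to a factor $1+O(\varepsilon)$, for all $\mu$ at once.

The variable $\tilde F$ has polynomially many atoms with rational masses. Its free energy can be evaluated to the required precision in polynomial time, after subtracting the smallest atom from all of them.

For $\mu=\infty$, take $L=n$ instead and return the least grid point with $Z_\tau>0$. By Lemma D.1, it is within a factor $1+\varepsilon$ of $F_0$. $\square$

## E. Proof of Theorem 4.2

Here "polynomial" means $\mathrm{poly}(N,r,\log\frac1\varepsilon)$. We keep the notation $F$ and $\rho$ of appendix D. From any node, the walk hits $t$ within $n$ steps with probability at least $\rho$. Hence $\mathbb E|\pi|\le n/\rho$ and $\mathbb E|\pi|^2\le2n^2/\rho^2$.

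Jensen's inequality and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give

$$0\le\mathbb EF-\mathcal F_\mu(F)\le\mu\,\mathbb EF^2/2\le\mu\,(nc_{\max}/\rho)^2.$$

So the case $\mu=0$ reduces to a positive $\mu$ with polynomially many bits. The case $\mu=\infty$ is a shortest path problem for the integer costs defined next. Otherwise we assume $0<\mu<\infty$.

**Integer costs.** Put $\gamma=\varepsilon c_{\min}/2$, and compute integers $z_e$ with

$$(c_e/\gamma)^r\le z_e\le(c_e/\gamma)^r+2.$$

They have polynomially many bits, and $c_e\le\gamma z_e^{1/r}\le(1+\varepsilon)c_e$. By (F1) and (F3), we may replace $F$ by $F'=\gamma(\sum_{e\in\pi}z_e)^{1/r}$.

Let $\beta(v)$ be the shortest path distance from $v$ to $t$ for the costs $z_e$. For $e=(v,v')$, the reduced cost $\bar z_e=z_e+\beta(v')-\beta(v)$ is a non-negative integer. The variable

$$Y=\sum_{e\in\pi}\bar z_e=\sum_{e\in\pi}z_e-\beta(s)$$

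vanishes with probability at least $\rho$. We have

$$\mathcal F_\mu(F')=\gamma\beta(s)^{1/r}-\frac1\mu\log\mathbb E\chi(Y),\qquad\chi(y)=\exp\Big(-\mu\gamma\big[(\beta(s)+y)^{1/r}-\beta(s)^{1/r}\big]\Big).$$

Since $\mathbb E\chi(Y)\ge\rho$ and $\mathcal F_\mu(F')\ge c_{\min}$, it suffices to compute $\mathbb E\chi(Y)$ with additive error

$$\zeta=\tfrac12\rho\min(1,\varepsilon\mu c_{\min}).$$

Note that $\log(1/\zeta)$ is polynomial.

**A mixture of exponentials.** A function on $(0,\infty)$ is completely monotone if $(-1)^k$ times its $k$-th derivative is non-negative for all $k\ge0$. We use two standard facts (Feller, 1971, Section XIII.4). First, $e^{-g}$ is completely monotone if $g\ge0$ has a completely monotone derivative. Second, a completely monotone function with limit $1$ at zero is the Laplace transform of a probability measure on $[0,\infty)$. As $r\ge1$, they give a probability measure $\omega$ with

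$$\chi(y)=\int e^{-\lambda y}\,\omega(d\lambda).\tag{16}$$

It is therefore enough to find a measure with few atoms whose Laplace transform is uniformly close to that of $Y$. The algorithm does not need to know $\omega$.

**Repeated squaring.** Let $W$ be the following matrix of finite measures on $\mathbb N$. Each edge $e=(v,v')$ with $v\ne t$ contributes mass $p_e$ at $\bar z_e$ to $W_{vv'}$. The only non-zero entry in row $t$ is $W_{tt}$, a unit mass at zero. We multiply entries by convolution. Then $(W^{2^\ell})_{st}$ is the law of $Y$ restricted to $|\pi|\le2^\ell$.

Choose $\ell=\lceil\log_2(3n/(\rho\zeta))\rceil$, so that $\Pr[|\pi|>2^\ell]\le\zeta/3$. Put $k=\ell+\lceil\log_2(9/\zeta)\rceil$. Square $W$ a total of $\ell$ times, and after each squaring compress every entry in two stages.

First, keep the atom at zero. On each interval $[2^i,2^{i+1})$, replace the measure by a non-negative measure on at most $k$ of its atoms with the same moments of orders $0,\dots,k-1$. This is a basic feasible solution of $k$ rational linear equations, and can be found in polynomial time. On this interval, the Taylor polynomial of $e^{-\lambda y}$ of degree $k-1$ about the midpoint has error at most

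$$e^{-\lambda2^i}\,\frac{(\lambda2^{i-1})^k}{k!}\le2^{-k}\qquad\text{for all }\lambda\ge0.$$

So the Laplace transform of an entry changes by at most $2^{1-k}$ times its mass.

Second, round the masses. All atoms are integers of size at most $2^\ell\max_e\bar z_e$, so only polynomially many intervals occur. Let $I$ be a polynomial bound on the number of atoms in a row after the first stage. Round each mass down to a multiple of $2^{-k}/I$. This removes mass at most $2^{-k}$ from each row and keeps all numbers of polynomial length.

**Error.** For fixed $\lambda\ge0$, the Laplace transform turns both the exact and the compressed matrices into substochastic real matrices, and it respects products. In the maximum row sum norm, substochastic matrices satisfy $\|A_1^2-A_2^2\|\le2\|A_1-A_2\|$. Each round therefore at most doubles the error and then adds at most $3\cdot2^{-k}$. The final error is at most $3\cdot2^{\ell-k}\le\zeta/3$, uniformly in $\lambda$.

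Let $\nu$ be the final $(s,t)$ entry. By (16) and the choice of $\ell$,

$$\Big|\int\chi\,d\nu-\mathbb E\chi(Y)\Big|\le\tfrac23\zeta.$$

Evaluating $\chi$ at the atoms of $\nu$ with additive error $\zeta/3$ completes the computation. $\square$

## F. Proof of Theorem 4.3

For $\lambda>0$ we have $\mathcal F_\mu(\lambda F)=\lambda\mathcal F_{\lambda\mu}(F)$. By rescaling the costs, we may therefore use any positive rational $\mu$ of polynomial length in the reductions.

### F.1. No Fully Polynomial Scheme

We reduce from the Hamiltonian path problem on a simple directed graph $G_0$ with nodes $1,\dots,k$. Let $u=(k,k-1,\dots,1)$.

Build a layered graph whose nodes $(j,v,\sigma)$ record that a path in $G_0$ has made $j\le k$ node visits, is now at $v$, and has sum of squared labels $\sigma$. Its edges extend the path by one edge of $G_0$. A source $s$ is joined to all nodes $(1,v,v^2)$. An edge entering $(j,v,\sigma)$ costs $v$.

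Merge the nodes with $j=k$ and $\sigma=\|u\|_2^2$ into $t$, and delete all nodes that lie on no path from $s$ to $t$. If nothing remains, $G_0$ has no Hamiltonian path. Otherwise add an edge from $t$ to $s$ of cost $1$, and use uniform transition probabilities. Then $H\le k+1$, and each hitting path from $s$ to $t$ has probability at least $k^{-k}$. Take

$$f(y)=k\max_{1\le j\le k}\frac{\mathrm{Top}_j(y)}{\mathrm{Top}_j(u)}.$$

Let $y$ be the cost vector of such a hitting path, sorted decreasingly. Then $\|y\|_2=\|u\|_2$. If $\mathrm{Top}_j(y)\le\mathrm{Top}_j(u)$ for all $j$, summation by parts gives $\langle y,u-y\rangle\ge0$. The identity

$$0=\|u\|_2^2-\|y\|_2^2=\|u-y\|_2^2+2\langle y,u-y\rangle$$

then forces $y=u$. So either the path is Hamiltonian and $f(y)=k$, or some $\mathrm{Top}_j(y)$ exceeds $\mathrm{Top}_j(u)$ by at least $1$, and $f(y)\ge k+1/k$.

Take $\mu=2k^3$, and note that $F_{ts}=1$. If $G_0$ has a Hamiltonian path, the distance is at most $k+1+(k\log k)/\mu\le k+1+1/(2k)$. Otherwise it is at least $k+1+1/k$. A relative error of order $k^{-2}$ distinguishes the two cases. $\square$

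### F.2. No Approximation Scheme for Unbounded Hitting Times

We reduce from 3-SAT. We encode conflicts between literals as in (Kasperski & Zieliński, 2009), and use a geometrically weighted norm as in (Chen et al., 2025). The random walk supplies the exponentially many edge traversals that this combination needs.

Let the formula have $C$ clauses with three literals each, and assume that no clause contains opposite literals. A *conflict* is a pair of occurrences of opposite literals. Number the conflicts $1,\dots,D$, where we may assume $D\ge1$. The formula is satisfiable exactly when one occurrence can be selected from each clause without selecting both members of a conflict. Put

$$k=10^7(C+D),\qquad U=100k,\qquad\mu=10^{-6}.$$

A *delay of type $i$* is a chain of $k$ nodes. From each of them, the walker moves forward with probability $100^{-2i}$ and otherwise takes a loop. All these edges cost $100^{-i}$.

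Between $s$ and $t$, the walker passes through the clauses in order and selects one occurrence from each uniformly at random. After each selection, it crosses one delay of type $i$ for every conflict $i$ that contains the selected occurrence. We add an edge from $t$ to $s$. All edges outside delays cost $100^{-D-1}$. Take

$$f(y)=\max_{1\le i\le D}\ 100^{1-i}\,\mathrm{Top}_{2k\cdot100^{2i}}(y).$$

The instance has polynomial bit size, and $F_{ts}\le1$.

The time spent in a delay is the number of Bernoulli trials needed for $k$ successes. For a binomial variable with mean $\nu$ and $0<\eta<1$, the Chernoff bounds for the tails at $(1-\eta)\nu$ and $(1+\eta)\nu$ are $e^{-\eta^2\nu/2}$ and $e^{-\eta^2\nu/3}$. They give two estimates.

- One delay of type $i$ takes more than $1.1k\cdot100^{2i}$ steps with probability at most $e^{-k/220}$.
- Two delays of type $i$ together take at most $1.9k\cdot100^{2i}$ steps with probability at most $e^{-k/570}$.

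*Satisfiable formulas.* With probability at least $3^{-C}$, the selection contains no conflict, so each type of delay is crossed at most once. Given such a selection, with probability at least $1-De^{-k/220}\ge1/2$, every crossed delay of type $i$ takes at most $1.1k\cdot100^{2i}$ steps. In that event, bound the edges of types $j\le i$ by their total cost, and every other edge by $100^{-i-1}$. This gives

$$\mathrm{Top}_{2k\cdot100^{2i}}(c(\pi))\le\sum_{j\le i}1.1k\cdot100^{j}+2k\cdot100^{i-1}\le1.14k\cdot100^i$$

for every $i$. Thus $F_{st}\le1.14U$ with probability at least $3^{-C}/2$, and

$$\mathrm{LN}_{f,\mu}(s,t)\le1.14U+\frac{\log(2\cdot3^C)}\mu+1\le1.15U.$$

*Unsatisfiable formulas.* Every selection leads through two delays of some type $i$. Conditioning on the selection, we get $F_{st}\ge1.9U$ except with probability at most $e^{-k/570}\le e^{-1.9\mu U}$. Hence $\mathbb Ee^{-\mu F_{st}}\le2e^{-1.9\mu U}$, and

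$$\mathrm{LN}_{f,\mu}(s,t)\ge1.9U-\frac{\log2}\mu\ge1.89U.$$

Since $1.89/1.15>(5/4)^2$, an approximation up to a factor $5/4$ decides satisfiability. $\square$
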